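# How Small Can a Lossy Stochastic Game Abstraction with Bounds Be?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lossy abstraction of a stochastic game is sound if every equilibrium of the abstract game has small regret in the original game. Earlier work gives sufficient conditions for soundness. We ask how many abstract states soundness requires in general-sum games, and find that the answer turns on two modeling conventions. Fix the numbers of agents and actions, and the number $k$ of levels. If regret must be at most $\epsilon$ at every state, the worst-case size is a tower of exactly $k-2$ exponentials with $\epsilon^{-\Theta(1)}$ on top. If regret is measured only at the start state, the size drops to $\exp(\epsilon^{-2(k-2)+o(1)})$, and a bottom-up sampling algorithm attains it. Discounted games also have abstractions whose size is independent of the number of states, provided that time is attached to the states. Without it, some games cannot be compressed by more than a constant factor. The lower bounds allow arbitrary action abstraction and arbitrary abstract transition probabilities.

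**Keywords:** game abstraction, stochastic games, subgame perfection, $\epsilon$-equilibrium, lower bounds

## 1. INTRODUCTION

Large games are commonly solved by building a smaller game, finding an equilibrium there, and lifting it to the original. The first two steps can be designed separately if the abstraction works for whichever equilibrium the solver returns.

Sandholm and Singh [15] give a guarantee of this kind. They attach time to the states of a stochastic game and merge states one level at a time. They then bound the regret of every lifted subgame perfect Nash equilibrium (SPNE), at every state, in terms of reward and transition errors. Related bounds are due to Whitt [18] and to Subramanian, Sinha, and Mahajan [16]. Kroer and Sandholm developed the theory for extensive-form games, with errors weighted by reach probabilities [10, 11, 12]. These results bound the loss of a given abstraction. They do not determine how small an abstraction with a given loss can be.

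Size bounds are available when values are unique. Hutter [6] showed that merging by optimal action values reduces any single-agent problem to a size independent of the original. The bound of Ishibashi, Abe, and Iwasaki [7] yields the same for two-agent zero-sum games. For a fixed discount factor and number of actions, both sizes are polynomial in $1/\epsilon$. A general-sum game has no single value function to merge by, and the equilibria that must be handled depend on the abstraction itself.

In this paper we determine the size for general-sum games. For fixed $k\ge3$, and fixed numbers of agents (at least two) and actions (at least four), the results are as follows.

| Game | Regret at most $\epsilon$ at | Abstract states needed in the worst case |
|---|---|---|
| $k$ levels | every state | $\exp^{(k-2)}(\epsilon^{-\Theta(1)})$ |
| $k$ levels | the start | $\exp(\epsilon^{-2(k-2)+o(1)})$ |
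| Discounted, time attached | the start | at most $\exp\exp O(\log^2(1/\epsilon))$ |
| Discounted, $N$ states, no time attached | the start | $\Theta(N)$, for small constant $\epsilon$ |

Here $\exp^{(j)}$ is the $j$-fold iterated exponential. The lower bounds concern actual regret, so a better error analysis cannot avoid them. The second row lies beyond the reach of any error criterion that implies a guarantee at every state.

Several earlier ideas enter the proofs. Maskin and Tirole [14] define Markov strategies through a partition that suffices for each agent whenever the others use it. Our lower bounds concern an approximate version of that property. Replacing a distribution by a few samples goes back to Althöfer [1] and to Lipton, Markakis, and Mehta [13]. Kearns, Mansour, and Singh [9] sample successors to compute one equilibrium of a stochastic game online. Our tower construction follows the pattern of Gowers's lower bound for graph regularity [4], and its contrast with the second row parallels that between strong and weak regularity [3].

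Section 2 illustrates the source of the growth. Section 3 sets up the framework. Sections 4 and 5 treat guarantees at every state and at the start state. Section 6 treats discounted games and discusses the scope of the lower bounds. Section 7 concludes.

## 2. EXAMPLE OF ONE DISTINCTION FORCING ANOTHER

Refining an abstraction can make its equilibria worse [15, 17]. The form of this effect that matters here is that agents can coordinate on any distinction the abstraction keeps.

EXAMPLE 1. *Terminal states $u$ and $v$ carry the same game: both agents get $1$ at $(H,H)$, $1/2$ at $(L,L)$, and $0$ otherwise. Terminal state $w$ pays both $3/4$. At state $x$, Agent 1 chooses between $u$ and $w$. At state $y$, she chooses between $v$ and $w$.*

*Merging $u$ with $v$ and $x$ with $y$ is lossless. Now separate $u$ from $v$, but continue to represent $y$ by $x$. The abstract game gains an equilibrium with $H$ at $u$ and $L$ at $v$, in which Agent 1 declines $w$. At $y$ this has regret $1/4$.*

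So distinctions at one level force distinctions at the next, and agents can coordinate on those in turn. We will measure how quickly this compounds.

## 3. FRAMEWORK

### 3.1 Games and abstraction functions

We use the model of [15]. A game $M$ has $n\ge2$ agents with at most $m\ge2$ actions each, and we write $J=m^n$. Its finitely many states form levels $S_1,\dots,S_k$, where $k\ge3$ and $S_k=\{s_0\}$. Joint action $\mathbf a$ at $s\in S_j$ pays Agent $i$ the reward $R_i(s,\mathbf a)\in[-1,1]$ and leads to $y\in S_{j-1}$ with probability $T(s,\mathbf a,y)$. Play ends after level 1. For simplicity, the states of a level have the same action sets.

Strategies map states to mixed actions. With $V_i^\sigma$ denoting expected total reward, the *regret* of Agent $i$ at $s$ is
$$r_i(\sigma,s)=\max_{\pi_i}V_i^{\langle\pi_i,\sigma_{-i}\rangle}(s)-V_i^\sigma(s).$$
An SPNE is a profile with zero regret for all agents at all states. Logarithms are natural, and $0<\epsilon\le1/2$.

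An *abstraction* consists of a game $M'$, whose elements carry primes, together with surjections $h:S_j\to S'_j$ and $g_{s,i}:A_i(s)\to A'_i(h(s))$. Its *size* is $|S'|$. A *lift* of $\sigma'_i$ is any strategy whose mixed action at each state $s$ is mapped by $g_{s,i}$ to $\sigma'_i(\cdot\mid h(s))$.

We call the sets $h^{-1}(x')$ *classes*. A *cell* is a maximal subset of a class on which the maps $g_{s,i}$ do not vary with $s$.

### 3.2 Soundness and size

DEFINITION 1. *An abstraction is $\epsilon$-sound everywhere if every lift of every SPNE of $M'$ has regret at most $\epsilon$ for all agents at all states. It is $\epsilon$-sound at the start if this holds at $s_0$.*

The abstract game must bear some relation to the original. Otherwise one could solve $M$ first and invent rewards that dictate the solution. We ask for very little.

DEFINITION 2. *An abstraction is faithful if each $R'_i(x',\mathbf a')$ is a convex combination of the rewards $R_i(s,\mathbf a)$ with $h(s)=x'$ and $g_s(\mathbf a)=\mathbf a'$.*

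The transitions $T'$ are unrestricted. Our upper bounds need only *prototype abstractions*. In these, $g$ is the identity, and each class takes the rewards of one of its members and that member's probabilities of moving to each class.

Let $N_{\rm all}(k,\epsilon)$ be the least $N$ such that every $k$-level game has a faithful abstraction of size at most $N$ that is $\epsilon$-sound everywhere. Define $N_{\rm start}(k,\epsilon)$ likewise.

### 3.3 Tools for bounding regret

The upper bounds use a standard telescoping argument (cf. [16, 18]). Consider a prototype abstraction and an agent $i$. Call $F:S'\to\mathbb R$ *admissible* if $|F|\le j$ on level $j$. Define
$$Q_F(x',\mathbf a)=R'_i(x',\mathbf a)+\sum_{y'}T'(x',\mathbf a,y')F(y'),$$
$$e_F(s,\mathbf a)=R_i(s,\mathbf a)+\sum_yT(s,\mathbf a,y)F(h(y))-Q_F(h(s),\mathbf a),$$
where the sums are empty at level 1. Always $|e_F|\le2k$.

LEMMA 1. *Suppose that the expected sum of $|e_F|$ along the play from $s$ is at most $\epsilon/2$, for every agent, admissible $F$, and profile in $M$. Then every abstract profile $\sigma'$ and its lift $\sigma$ satisfy $|r_i(\sigma,s)-r'_i(\sigma',h(s))|\le\epsilon$.*

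PROOF. For any profile $\pi$, summing over the pairs $(x,\mathbf a)$ visited from $s$ gives
$$V_i^\pi(s)-F(h(s))=\mathbb E^\pi\sum e_F(x,\mathbf a)+\mathbb E^\pi\sum\big[Q_F(h(x),\mathbf a)-F(h(x))\big].$$
If $F$ is the value of $\sigma'$ in $M'$ and $\pi=\sigma$, the last term vanishes. Next let $F$ be Agent $i$'s best-response value against $\sigma'_{-i}$, and let $\pi_{-i}=\sigma_{-i}$. Then the last term is at most zero, with equality when $\pi_i$ lifts an abstract best response. So the value and the best-response value each differ by at most $\epsilon/2$ between the two games. □

The lower bounds use two agents, with $R_2\equiv0$. Any further agents get a single action. Section 6.1 discusses how the indifference can be replaced by strict incentives.

Given a strategy of Agent 2, let $V^*$ and $Q^*$ be Agent 1's optimal state and action values in $M$. Her *loss* from action $a$ at $s$ is $V^*(s)-Q^*(s,a)$. By telescoping, her regret is the expected sum of her losses along the play [8], discounted if the game is discounted.

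LEMMA 2. *Let $R_2\equiv0$, and let the abstraction be faithful and $\epsilon$-sound everywhere (or at the start). Against any lifted strategy of Agent 2, Agent 1 has a pure abstract strategy all of whose lifts have regret at most $\epsilon$ everywhere (or at the start). One of these lifts is pure and constant on cells.*

PROOF. Fix the abstract strategy of Agent 2. Agent 1 then faces a Markov decision process in $M'$, and has a pure strategy that is optimal at all abstract states. Faithfulness gives $R'_2\equiv0$, so the pair is an SPNE. For the last claim, lift each abstract action to its first preimage in a fixed order. □

We also use Hoeffding's inequality [5]. It states that a sum of independent variables with ranges of lengths $\ell_i$ exceeds its mean by $u$ with probability at most $\exp(-2u^2/\sum\ell_i^2)$.

## 4. A GUARANTEE AT EVERY STATE COSTS A TOWER

From now on let $\delta=\epsilon/(4k^2)$ and $K=(3/\delta)^{nJ}$. Cut $[-1,1]$ into $\lceil 2/\delta\rceil$ intervals of length at most $\delta$. The *reward label* of a state lists the interval containing each of its rewards. There are at most $K$ labels.

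THEOREM 1. *For all $k\ge3$ and $\epsilon\le10^{-4}$,*
$$\exp^{(k-2)}\!\Big(\frac1{640\epsilon}\Big)\le N_{\rm all}(k,\epsilon)\le\exp^{(k-2)}\!\Big(3\,(12k^2/\epsilon)^{2nJ}\Big).$$
*The lower bound comes from a game with two agents and two actions each, in which no two states can be merged.*

PROOF. *Upper bound.* Work upward, and let $N_j$ be the number of classes at level $j$. At level 1, merge states with equal reward labels. At level $j+1$, require in addition that each of the probabilities of moving to a class fall in the same interval of length $\delta/N_j$. Choose any prototypes. Then $|e_F|\le k\delta$ everywhere, so Lemma 1 applies at every state.

We have $N_1\le K$ and $N_{j+1}\le K(2N_j/\delta)^{JN_j}$. Put $B_1=K$ and $B_{j+1}=\exp(B_j^2)$. If $N_j\le B_j$, then
$$\log N_{j+1}\le3JB_j\log B_j\le B_j\log^2B_j\le B_j^2.$$
Hence $N_j\le B_j$ for all $j$. Since $3B_{j+1}^2\le\exp(3B_j^2)$, the size is at most $kB_{k-1}\le3B_{k-1}^2\le\exp^{(k-2)}(3K^2)$.

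*Lower bound: the game.* Below the start state, Agent 1 chooses $a\in\{\pm1\}$ and Agent 2 chooses $b\in\{\pm1\}$. Now let $N_j=|S_j|$. Take $N_1$ to be the largest even integer strictly below $1/(16\epsilon)$, so that $N_1\ge1/(20\epsilon)\ge500$. Level 1 consists of the numbers $\theta\in\{1/N_1,2/N_1,\dots,1\}$, with
$$R_1(\theta,a,b)=\frac b2+\frac{a(b-\theta)}{16}.$$

Given level $j\le k-2$, rename its states $(l,u)$, where $1\le l\le N_j/2$ and $u=\pm1$. Level $j+1$ is a set of vectors $x\in\{\pm1\}^{N_j/2}$ in which any two distinct vectors have correlation $\rho=\mathbb E_l[x_l\tilde x_l]\in[-1/2,1/2]$. At $x$, Agent 1 receives $b/2$ and play moves to $(l,ax_l)$ for a uniform $l$. The start state pays nothing and moves uniformly to level $k-1$.

By Hoeffding's inequality, each vector rules out at most a fraction $2e^{-N_j/16}$ of all vectors. So a greedy choice gives an even number
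$$N_{j+1}\ge\tfrac12e^{N_j/16}-1\ge32e^{N_j/32}$$
of them. Therefore $N_{k-1}\ge\exp^{(k-2)}(N_1/32)$. It remains to prove, by induction on the level, that all classes are singletons.

If two states share a class, there is a sign $\kappa$ such that every pure abstract action of Agent 1 has a lift that plays some $a$ at the first and $\kappa a$ at the second. (If she has only one abstract action, take $\kappa=1$.) Likewise, for every $q\in[-1,1]$, Agent 2 has a lifted strategy whose mean action is $q$ at the first state and one of $\pm q$ at the second.

*Base case.* Suppose $\theta<\tilde\theta$ share a class. If $\kappa=-1$, take $q=0$, so that $a=-1$ is best at both states. If $\kappa=1$, take $q=(\theta+\tilde\theta)/2$, so that $a=1$ is best at $\theta$ and $a=-1$ is best at $\tilde\theta$. In both cases the lift loses at least $1/(16N_1)>\epsilon$ at one of the two states. This contradicts Lemma 2.

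*Inductive step.* Suppose all classes up to level $j$ are singletons, so that every strategy of Agent 2 on these levels is a lift. Suppose distinct $x,\tilde x\in S_{j+1}$ share a class. Let Agent 2 play mean action $0$ below level $j$, and at level $j$ let him play mean action
$$q(l,u)=u(x_l-\kappa\tilde x_l)/2.$$
On level $j$ we then have $V^*=q/2+z$ with $0\le z\le1/8$.

The average of $q/2$ is $a(1-\kappa\rho)/4$ after action $a$ at $x$. It is $-a(1-\kappa\rho)/4$ after action $\kappa a$ at $\tilde x$. So for either $a$, one of the two states has loss at least $(1-\kappa\rho)/2-1/8\ge1/8$. This again contradicts Lemma 2. □

## 5. A GUARANTEE AT THE START STATE COSTS A DOUBLE EXPONENTIAL

The proof above tailors an equilibrium to a single pair of states, and that pair is rarely reached. At the start state we can tolerate a rare set of badly abstracted states for each equilibrium. This is so even if every state is badly abstracted for some equilibrium.

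### 5.1 Bottom-up sampling abstraction algorithm

Let $\mu_j$ be the distribution of the level-$j$ state when all agents play uniformly at random. Under any profile, a set $E\subseteq S_j$ is reached with probability at most $J^k\mu_j(E)$. Set
$$\eta=\frac{\epsilon}{8k^2J^k},\qquad t=\Big\lceil\frac{32}{\delta^2}\log\frac{8J}\eta\Big\rceil,\qquad B=\frac{12K\log(5/\delta)}{\eta^2}.$$

**ALGORITHM 1: Abstraction by sampled successors**

Merge level-1 states with equal reward labels, choosing any prototypes. Leave $s_0$ alone. For $j=2,\dots,k-1$:

1. Let $N=|S'_{j-1}|$ and $w=\eta^2/(4N\log(5/\delta))$.
2. Start with the states of $S_j$ as singleton *groups*. Join two groups whenever their total $\mu_j$-measure is at most $w$, until no such pair remains.
3. For each $s\in S_j$ and each $\mathbf a$, independently draw $t$ successors from $T(s,\mathbf a,\cdot)$. The list of their classes is the *sketch* of $s$.
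4. Merge states that have the same group, reward label, and sketch.
5. Independently choose a prototype in each class with probability proportional to $\mu_j$. In a class of measure zero, choose arbitrarily.

THEOREM 2. *Algorithm 1 runs in time polynomial in the size of $M$ and $1/\epsilon$, and outputs at most $kB^{(Jt+2)^{k-2}}$ abstract states. With probability at least $1-\epsilon$, simultaneously for all agents $i$ and all abstract profiles $\sigma'$ with lift $\sigma$,*
$$|r_i(\sigma,s_0)-r'_i(\sigma',h(s_0))|\le\epsilon.$$

PROOF. The running time is immediate.

*Size.* At most one group has measure at most $w/2$, so there are at most $3/w$ groups. There are at most $N^{Jt}$ sketches, so $|S'_j|\le BN^{Jt+1}$. Since $|S'_1|\le B$, induction gives $|S'_j|\le B^{(Jt+2)^{j-1}}$.

*One level.* Condition on the levels below $j$. For $f:S'_{j-1}\to[-1,1]$, write $Tf(s,\mathbf a)=\sum_yT(s,\mathbf a,y)f(h(y))$. Choose a set $\mathcal F$ of at most $(5/\delta)^N$ such functions that approximates all of them pointwise to within $\delta/4$.

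Fix $f\in\mathcal F$. Call $s$ *misleading* if, for some $\mathbf a$, the average of $f$ over its $t$ samples differs from $Tf(s,\mathbf a)$ by more than $\delta/4$. This has probability at most $2Je^{-t\delta^2/32}\le\eta/4$.

For a non-singleton group $G$, let $Z_G$ be the measure of its states that are misleading or have a misleading prototype. Given the sketches, the expected measure of states with a misleading prototype equals the measure of misleading states, by step 5. Hence $\mathbb EZ_G\le\eta\mu_j(G)/2$. The variables $Z_G\in[0,\mu_j(G)]$ are independent, and $\sum_G\mu_j(G)^2\le w$ over these groups. So
$$\Pr\Big[\sum_GZ_G>\eta\Big]\le e^{-\eta^2/(2w)}=(\delta/5)^{2N}.$$

Take a union bound over $\mathcal F$, and note that a state in a singleton group is its own prototype. With probability at least $1-\delta/5$, every $f:S'_{j-1}\to[-1,1]$ then has the following property. Outside a set of measure at most $\eta$, which depends on $f$, the value $Tf(s,\mathbf a)$ is within $\delta$ of its value at the prototype of $s$, for all $\mathbf a$.

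*All levels.* With probability at least $1-k\delta/5\ge1-\epsilon$, this holds at every level. Given an admissible $F$, apply it to $f=F/(k-1)$. Then $|e_F|\le k\delta$ outside a set of measure at most $\eta$ on each level. Under any profile, the expected sum of $|e_F|$ from $s_0$ is therefore at most $k(k\delta+2kJ^k\eta)=\epsilon/2$. Lemma 1 completes the proof. □

The guarantee covers approximate equilibria as well, and equilibria that are not subgame perfect.

### 5.2 A matching lower bound

Algorithm 1 raises the number of classes to a power of roughly $\epsilon^{-2}$ at each level. We now show that this cannot be avoided.

All games below have at most four actions per agent, so a class has at most $P=4^4\cdot4^4=2^{16}$ cells. We write $\mu$ for the uniform measure on the set of states under discussion.

The growth is started by a *guessing game* with an integer parameter $L$. A state has a type $\theta\in\{\frac1{2L},\frac2{2L},\dots,\frac12\}^3$, and we put $\theta_4=-1$. Agent 1 picks a guess $c=\pm1$, which does not affect transitions. Agent 2 picks $b\in\{1,2,3,4\}$, and $R_1=c\,\theta_b$.

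LEMMA 3. *Let a set of states carry the guessing game, with all types equally frequent. Let $\nu$ be the total measure of its classes of measure above $2P/L^3$. Then Agent 2 has a lifted strategy against which every pure strategy that is constant on cells loses at least $1/(3L)$ on a set of measure at least $\nu/(12P)$.*

PROOF. In each such class take a largest cell. Let $\bar\theta_l$ be a median of $\theta_l$ on the cell, chosen among the attained values. The cell has measure above $2/L^3$, so at least half of it has a type other than $\bar\theta$. Hence, for some $l\le3$, at least $1/12$ of the cell lies strictly on one side of $\bar\theta_l$.

Move $\bar\theta_l$ by $1/(4L)$ toward that side to obtain $\tau\in(0,1/2)$. At least $1/12$ of the cell lies on each side of $\tau$. On this cell let Agent 2 play $l$ and $4$ in the ratio $1:\tau$. This is a lift of an abstract mixed action, since $g$ is constant on the cell. Guess $c$ now earns $c(\theta_l-\tau)/(1+\tau)$. So either guess loses at least $1/(3L)$ on one side of $\tau$. □

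To *scramble* a class, choose one of Agent 2's abstract actions uniformly, and then choose a uniform preimage at each state of the class. Different classes are scrambled independently. The outcome is a pure lifted strategy, and each action has probability at least $1/16$ at each state.

Given a pure strategy of Agent 2, let $\xi(y)$ be Agent 1's largest immediate reward at $y$. In the guessing game $\xi=1$ if $b=4$, and $\xi\in[0,1/2]$ otherwise. So in a scrambled class
$$\Pr[\xi=1]\ge\tfrac1{16},\qquad\Pr[\xi\le\tfrac12]\ge\tfrac1{16},\qquad\operatorname{Var}\xi\ge\tfrac1{100}.\tag{1}$$

For $d\ge9$, define the game $M_{k,d}$ as follows.

- Level 1 has one state for each type of the guessing game with $L=\lfloor\sqrt d/3\rfloor$.
- For $1\le j\le k-2$, level $j+1$ is $S_j^{2d}$. The coordinates of a state are written $x_{a,r}$, where $a=\pm1$ and $1\le r\le d$. Agent 1 picks $a$, Agent 2 picks $b\in\{0,1\}$, the reward is $R_1=b$, and play moves to $x_{a,r}$ for a uniform $r$. Property (1) holds on these levels too.
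- The start state pays nothing and moves uniformly to level $k-1$.

The next lemma shows that Agent 1 has little power to steer the play away from her mistakes.

LEMMA 4. *In $M_{k,d}$, the following hold for $j\le k-1$.*

*(a) Against a pure strategy of Agent 2, $z=V^*-\xi$ has standard deviation at most $1/2$ on $S_j$.*

*(b) Every profile reaches any $E\subseteq S_j$ with probability at least $\mu(E)-\sqrt{2/d}$.*

PROOF. Let $\phi:S_j\to\mathbb R$, and let $\phi^*(x)$ be either the maximum or the minimum over $a$ of $\frac1d\sum_r\phi(x_{a,r})$. The coordinates are independent, so
$$\mathbb E(\phi^*-\mathbb E\phi)^2\le(2/d)\operatorname{Var}\phi.$$
Thus both the standard deviation of $\phi^*$ and $|\mathbb E\phi^*-\mathbb E\phi|$ are at most $\sqrt{2/d}\le1/2$ times the standard deviation of $\phi$.

For (a), $z=0$ on level 1. If the claim holds on level $j$, then $V^*=\xi+z$ has standard deviation at most $1$ there. Apply the maximum version to $V^*$.

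For (b), iterate the minimum version, starting from the indicator of $E$. The mean falls by at most $\frac12\sum_{i\ge1}(2/d)^{i/2}\le\sqrt{2/d}$. □

THEOREM 3. *There are absolute constants $c_1,\epsilon_0>0$ such that, for $m\ge4$, all $k\ge3$, and all $\epsilon\le\epsilon_0$,*
$$\log N_{\rm start}(k,\epsilon)\ge(c_1/\epsilon^2)^{k-2}\log(1/\epsilon).$$

PROOF. Let $\Phi$ be the standard normal distribution function. Set
$$c_0=\Phi(-150)/2,\qquad\alpha=c_0^2/(512P),\qquad d=\lfloor\alpha^2/\epsilon^2\rfloor.$$
We take $\epsilon_0$ small enough that $d$ exceeds every absolute constant needed below.

Fix a faithful abstraction of $M_{k,d}$ that is $\epsilon$-sound at the start. By Lemmas 2 and 4(b), every lifted strategy of Agent 2 has a pure reply, constant on cells, such that
$$\mu\{s\in S_j:\text{the loss at }s\text{ is at least }d^{-1/2}\}\le\epsilon\sqrt d+\sqrt{2/d}\le2\alpha\tag{2}$$
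for all $j\le k-1$.

Put $p_1=2P/L^3=O(d^{-3/2})$ and $p_{j+1}=p_j^{d/16}$. Call a level-$j$ class *heavy* if its measure exceeds $p_j$, and *light* otherwise. We prove by induction that the heavy classes of each level $j\le k-1$ have total measure at most $1/16$.

*Base case.* By Lemma 3 and (2), their measure on level 1 is at most $24P\alpha\le1/16$.

*Inductive step.* Assume the claim for level $j\le k-2$, and write $p=p_j$. Scramble the light classes of level $j$, and fix a pure lifted strategy on all other classes. On $S_j$, the function $z$ does not depend on the scrambling. So $\bar V=\mathbb E\xi+z$, with the expectation taken over the scrambling, has standard deviation at most $1$ on $S_j$ by Lemma 4(a). For $x\in S_{j+1}$ define
$$\Delta(x)=\sum_{a,r}a\,V^*(x_{a,r}),\qquad D(x)=\sum_{a,r}a\,\bar V(x_{a,r}).$$
Then $\Delta(x)/d=Q^*(x,1)-Q^*(x,-1)$.

*Step 1: most states are typical.* Call $x\in S_{j+1}$ *typical* if

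1. at most $d/4$ of its coordinates lie in heavy classes,
2. at most $d/4$ ordered pairs of distinct positions have coordinates in the same light class, and
3. $|D(x)|\le12\sqrt d$.

The first count has mean and variance at most $d/8$. The second has mean at most $4d^2p$. The sum $D$ has mean zero and variance at most $2d$. By the inequalities of Chebyshev and Markov, atypical states have measure at most $8/d+16dp+1/72\le1/64$.

So the classes that are less than half typical have total measure at most $1/32$. Let $\nu$ be the total measure of the remaining heavy classes of level $j+1$. We must show that $\nu\le1/32$. In each of these classes, choose a cell whose set $C$ of typical states has at least a fraction $1/(2P)$ of the measure of the class. In particular, $\mu(C)\ge p_{j+1}/(2P)$.

*Step 2: two states of $C$ usually have different successors.* For fixed $x$, the states with more than $d/4$ coordinates in light classes met by $x$ have measure at most
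$$4^d(2dp)^{d/4}=(512\,d\,p^{3/4})^{d/4}\,p_{j+1}\le p_{j+1}/(8P)\le\mu(C)/4.$$
Here we used $dp^{3/4}=O(d^{-1/8})$. So for at least half of the pairs $(x,\tilde x)\in C^2$, neither state has more than $d/4$ coordinates in light classes met by the other.

Fix such a pair. Call one of its $4d$ coordinates *private* if its class is light and contains none of the others. Each of $x$ and $\tilde x$ has at least $2d-3d/4\ge d$ private coordinates.

*Step 3: such a pair often needs opposite actions.* Write $\Delta(x)=D(x)+U+Y$. Here $U$ is the sum of $a(\xi-\mathbb E\xi)(x_{a,r})$ over the private coordinates, and $Y$ is the same sum over the other light coordinates. Define $\tilde U,\tilde Y$ likewise for $\tilde x$. Then $U$, $\tilde U$, and the pair $(Y,\tilde Y)$ are independent.

Condition 2 gives $\operatorname{Var}Y\le(2d+d/4)/4\le d$, and the same holds for $\tilde Y$. So $|Y|$ and $|\tilde Y|$ are both at most $2\sqrt d$ with probability at least $1/2$.

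We now use the Berry–Esseen theorem [2]. If a sum of independent centered variables bounded by $1$ has variance $v$, its normalized distribution function is uniformly within $O(v^{-1/2})$ of $\Phi$. By (1), $U$ and $\tilde U$ have variance at least $d/100$. So each of the events $U\ge15\sqrt d$ and $\tilde U\le-15\sqrt d$ has probability at least $c_0$. Altogether,
$$\Pr\big[\Delta(x)\ge\sqrt d\ \text{ and }\ \Delta(\tilde x)\le-\sqrt d\,\big]\ge c_0^2/2.$$

*Step 4: averaging.* Let $f_C^+$ and $f_C^-$ be the fractions of $C$ on which $\Delta\ge\sqrt d$ and $\Delta\le-\sqrt d$. Steps 2 and 3 give $\mathbb E[f_C^+f_C^-]\ge c_0^2/4$. A strategy that is constant on $C$ loses at least $d^{-1/2}$ on at least a fraction $\min(f_C^+,f_C^-)\ge f_C^+f_C^-$ of it. Since (2) holds for every outcome of the scrambling,
$$2\alpha\ge\sum_C\mu(C)\,\mathbb E[f_C^+f_C^-]\ge\frac\nu{2P}\cdot\frac{c_0^2}4.$$
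Hence $\nu\le1/32$, which completes the induction.

Level $k-1$ therefore has at least $\frac{15}{16}p_{k-1}^{-1}$ classes. As $p_1\le1/(2d)$, this is at least $d^{(d/16)^{k-2}}$. Finally, $d\ge\alpha^2/(2\epsilon^2)\ge1/\epsilon$. □

Theorems 2 and 3 together determine the exponent.

COROLLARY 1. *For fixed $k\ge3$, $n\ge2$, and $m\ge4$,*
$$\Omega\big(\epsilon^{-2(k-2)}\log\tfrac1\epsilon\big)\le\log N_{\rm start}(k,\epsilon)\le O\big(\epsilon^{-2(k-2)}\log^{k-1}\tfrac1\epsilon\big).$$

## 6. DISCOUNTED GAMES NEED TIME ATTACHED TO THEIR STATES

Now consider an infinite-horizon game with discount factor $\gamma\in(0,1)$, and measure regret from an initial distribution.

Follow the truncation suggested in [15]. Attach time to the states, absorb the discounting into the rewards, and stop after $\ell=O(\log(1/\epsilon))$ steps, where $2\gamma^\ell/(1-\gamma)\le\epsilon/2$. Add a start state that draws from the initial distribution, and apply Theorem 2 with accuracy $\epsilon/2$. Every lifted equilibrium, continued arbitrarily after step $\ell$, has regret at most $\epsilon$. For fixed $\gamma$, $n$, and $m$, the size is $\exp\exp O(\log^2(1/\epsilon))$, however many states the game has.

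Attaching time makes the game larger, and one might hope to skip it. Call an abstraction *stationary* if $M'$ is a discounted game and $h$, $g$, and the strategies depend only on the current state. Definitions 1 and 2 and Lemmas 2 and 3 carry over unchanged.

Our hard game is built on a random graph with states $1,\dots,N$. Each state $s$ has a list of $2d$ successors $s_{a,r}$, where $a=\pm1$ and $1\le r\le d$.

Let $\beta=1/200$. Consider any partition of the states into classes, each split into at most $P$ cells. Sort the classes by decreasing size. The *head* $H$ is the union of the shortest initial segment that covers at least $\beta N$ states, and $pN$ denotes the size of its last class.

For a pair $s,\tilde s$, call one of the $4d$ listed successors *private* if its class contains none of the others. Say that $s$ is *free of* $\tilde s$ if all but at most $3d/20$ of the successors of $s$ are private.

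LEMMA 5. *There are constants $d$ and $p_0>0$ such that, for all large $N$, the lists can be chosen with the following property. For every partition with $p\le p_0$, and every choice of one representative from each cell of $H$, at most $\beta N/8$ other states of $H$ fail to be free of their representatives.*

PROOF. Choose all successors independently and uniformly. Take $p_0\le\beta$, so that $|H|\le2\beta N$.

For a fixed set $H$ of at most this size, a state has more than $d/20$ successors in $H$ with probability at most $e^{-9d/10^4}$, by Hoeffding's inequality. The probability that at least $\beta N/16$ states do so for some $H$ is at most $4^N(e^{-9d/10^4})^{\beta N/16}$. Fix $d\ge640/\beta$ large enough that this tends to zero.

Next, pack the classes outside $H$ into at most $1/p+1$ *blocks*, each of size at most $2pN$. The head has at most $P/p$ cells. So, given $p$, there are at most $(2(P+2)/p)^N$ ways to specify these cells, the blocks, and the representatives. Fix one of them.

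Reveal the successors of the representatives, and then the other successors one at a time. *Flag* a successor of a non-representative $s\in H$ if its block already contains a successor of $s$ or of its representative. Each flag has conditional probability at most $8dp$. So, for $p_0$ small, the probability that at least $\beta N/16$ states each get at least $d/20$ flags is at most
$$2^N\big(4^d(8dp)^{d/20}\big)^{\beta N/16}\le(C_dp^2)^N,$$
where $C_d$ depends only on $d$. Summing over all specifications and the at most $N$ values of $p$ gives at most $N(2(P+2)C_dp_0)^N$. This tends to zero for small $p_0$.

Fix lists for which neither bad event occurs. All but $\beta N/8$ non-representatives in $H$ then have at most $d/20$ successors in $H$ and at most $d/20$ flags. Consider a successor of such a state that is outside $H$, unflagged, and not private. Its block contains a later successor of the same state, which is flagged, and no other unflagged one. So there are at most $d/20$ successors of this kind, and the state is free of its representative. □

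THEOREM 4. *For every $\gamma\in(0,1)$ there is an $\epsilon_\gamma>0$ such that the following holds for infinitely many $N$. There is a discounted game with two agents, four actions each, and $N+1$ states, in which every faithful stationary abstraction that is $\epsilon_\gamma$-sound at the start has at least $N/2^{21}$ states.*

PROOF. Take $d$, $p_0$, and the lists from Lemma 5. Choose $L$ with $2P/L^3\le p_0$, and let $N$ be a large multiple of $L^3$. The $N$ states carry the guessing game, with all types equally frequent, and the initial state is uniform among them.

Besides her guess, Agent 1 picks a direction $a=\pm1$. Put $\lambda=\min(\gamma,1/11)$. With probability $\lambda/\gamma$, play moves to $s_{a,r}$ for a uniform $r$. Otherwise it moves to an absorbing state with zero rewards, which we leave out of all counts.

Consider a faithful stationary abstraction that is $\epsilon$-sound at the start. Regret is at least the average loss in the first step. By Lemmas 2 and 3, classes of measure above $p_0$ therefore have total measure at most $36PL\epsilon$. For small $\epsilon$ this is less than $\beta$, so $p\le p_0$.

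Suppose that $pN\ge16P$. Then $H$ has at most $|H|/16$ cells. For any choice of representatives, at most $3|H|/16$ states of $H$ fail to be free of theirs, counting the representatives themselves.

Draw $s$ uniformly from $H$, and $\tilde s$ uniformly from the cell of $s$. Averaging over the representatives shows that $s$ is free of $\tilde s$ with probability at least $13/16$. The pair is exchangeable, so with probability at least $1/2$ each is free of the other.

Fix such a pair, and scramble all classes. By (1), the following event has probability at least $16^{-4d}$. The private successors of $s$ have $\xi=1$ in direction $1$ and $\xi\le1/2$ in direction $-1$, and the reverse holds for $\tilde s$. Since $0\le V^*-\xi\le\lambda/(1-\lambda)\le1/10$, on this event
$$\sum_{a,r}a\,V^*(s_{a,r})\ge\frac d2-\frac{3d}{20}-\frac d{10}=\frac d4.$$
The corresponding sum for $\tilde s$ is at most $-d/4$. So the two states need opposite directions, and the wrong direction loses at least $\lambda/4$.

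Averaging as in Step 4 of the proof of Theorem 3 gives
$$\epsilon\ge\frac\lambda4\cdot\beta\cdot\frac12\cdot16^{-4d}.$$
For smaller $\epsilon$ we must therefore have $pN<16P$. Classes of size at most $pN$ cover more than $(1-\beta)N$ states. So there are at least $(1-\beta)N/(16P)\ge N/2^{21}$ of them. □

### 6.1 Discussion of the lower bounds

The proofs of Theorems 1, 3, and 4 use the abstract game only through the conclusion of Lemma 2. This has two consequences.

First, the bounds apply to best responses in zero-sum games. Set $R_2=-R_1$ in our constructions. Any abstraction, faithful or not, in which Agent 1's best responses always lift to $\epsilon$-best responses obeys the same lower bounds. Preserving best responses is thus far more expensive than preserving minimax strategies.

Second, indifference can be replaced by strict incentives when only states are abstracted. Each proof uses a menu of just $O(1/\epsilon)$ mixed actions for Agent 2. Replace him by two agents who each name an item on the menu. They receive $1$ if they agree and $0$ otherwise, and Agent 1 receives her expected reward against the first agent's item.

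Suppose $g$ is the identity, and each abstract state is a prototype or a fixed weighted average of its members. Transitions do not depend on the two new agents. So every profile in which they agree extends to an SPNE of $M'$, and a deviation by either of them costs $1$. The conclusion of Lemma 2 holds for all strategies drawn from the menu, and the three lower bounds follow, now with $O(1/\epsilon)$ actions.

## 7. CONCLUSIONS AND FUTURE RESEARCH

We determined how far a general-sum stochastic game can be compressed if every abstract equilibrium must remain an approximate equilibrium. A guarantee at every state costs one exponentiation per level. A guarantee at the start state costs a power of about $\epsilon^{-2}$ per level, and merging states by sampled successors achieves this. In discounted games, attaching time to the states makes the difference between bounded and linear size.

These are worst-case results, and the constants in Theorems 3 and 4 are far too extreme to say anything about games of practical size. It would be useful to identify structure in applications that stops distinctions from compounding.

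Two gaps remain. For small fixed $\epsilon$, we have placed $\log\log N_{\rm start}$ only between $\Omega(k)$ and $O(k\log k)$. Also, our lower bounds depend on the solver being free to return any equilibrium. We do not know the right sizes for generic games with a fixed number of actions, or for a solver that follows a global selection rule such as maximizing welfare.
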